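\documentclass[leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vq}{\mathcal{V}_q}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Res}{Res}

\title{$q$-Exponential Families with Cubic Variance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bryc and Ismail determined the $q$-exponential families with quadratic variance functions. For every $-1<q<1$ we give necessary and sufficient conditions for a cubic polynomial to be the variance function of such a family, generated, as in their definition, by a compactly supported measure. For $0\le q<1$ the conditions are two explicit inequalities, and for $q<0$ there are finitely many more. The density and the atoms of the generating measure are given by product formulas. We also show that if a polynomial $V$ of degree at least three is such a variance function, then $V(m)-qm^2$ is the variance function of a free exponential family, and that every real polynomial with $V(0)>0$ becomes a variance function after division by a large constant.
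\end{abstract}

\noindent
\fbox{\begin{minipage}{4.5in}
{\it Running Title}. Cubic $q$-Exponential Families \vskip2pt

\noindent
{\it Mathematics Subject Classification}. Primary: 62E10. Secondary: 33D15, 44A60, 46L54 \vskip2pt

\noindent
{\it Key words and phrases}. Variance function, $q$-exponential family, Cauchy--Stieltjes transform, $q$-beta integral, $q$-Saalsch\"utz sum
\end{minipage}}
\bigskip

\section{Introduction}
\subsection{$q$-Exponential Families}
Bryc and Ismail \cite[Definition 3.1]{BI} deformed the differential equation of a natural exponential family as follows. Fix $-1<q<1$. Probability measures $w(m,u)\mu(du)$, indexed by $m$ in an open interval containing $0$, form a \emph{$q$-exponential family} with variance function $V>0$ if $\mu$ has compact support, $w(m,u)\to w(0,u)=1$ as $m\to0$, and
\begin{equation}\label{def}
\frac{w(m,u)-w(qm,u)}{(1-q)m}=w(m,u)\,\frac{u-m}{V(m)},\qquad m\ne0 .
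\end{equation}
The measure with index $m$ then has mean $m$ and variance $V(m)$. Natural exponential families correspond to $q=1$. The families with $q=0$ are called free exponential, or Cauchy--Stieltjes kernel, families \cite{Bryc}.

Let $\Vq$ be the set of real polynomials which are variance functions of $q$-exponential families on some interval containing $0$. Iteration of \eqref{def} gives, for small $m$,
\begin{equation}\label{w}
w(m,u)=\prod_{k=0}^\infty\frac{V(q^km)}{V(q^km)+(1-q)q^km(q^km-u)} .
\end{equation}
So a real polynomial with $V(0)>0$ is in $\Vq$ exactly when \eqref{w} has integral $1$, for all small $m$, with respect to some compactly supported probability measure $\mu$. A dilation of $\mu$ replaces $V(m)$ by $V(\theta m)/\theta^2$, so we may assume that $V(0)=1$.

\subsection{Polynomial Variance Functions}
For natural exponential families, the quadratic variance functions were found by Ismail and May \cite{IM} and by Morris \cite{Mor}, and the cubic ones by Letac and Mora \cite{LM}. For $|q|<1$, Bryc and Ismail \cite[Theorem 3.2]{BI} identified the family with $V(m)=1+am+bm^2$ and $b>-1+\max\{q,0\}$. In that case \eqref{w} generates the Al-Salam--Chihara polynomials, and $\mu$ is their orthogonality measure, computed in \cite{AI}. They point out that this method stops at degree two, because beyond it \eqref{w} no longer generates orthogonal polynomials.

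Higher degrees have since been studied for $q=0$. Bryc and Hassairi \cite{BH} treated cubic pseudo-variance functions of measures without a first moment. The result closest to ours is due to Bryc, Fakhfakh and M\l otkowski \cite[Theorem 1.4]{BFM}:
\begin{equation}\label{BFM}
1+am+bm^2+cm^3\in\mathcal V_0\quad\Longleftrightarrow\quad (b+1)^3\ge27c^2 .
\end{equation}
They also construct elements of $\mathcal V_0$ of every degree. Their proofs use free convolutions. We know of no corresponding result for $0<|q|<1$.

We solve the cubic problem for all $-1<q<1$. Theorem \ref{T-main} lists the cubic polynomials in $\Vq$, and Theorem \ref{T-measure} gives their generating measures. In contrast to the quadratic case and to \eqref{BFM}, the coefficient $a$ is restricted as soon as $qc\ne0$.

In place of orthogonality we use a series for the Cauchy--Stieltjes transform of $\mu$, derived in Section \ref{S2}. For cubic $V$, the jump of this transform across the real axis and its residues can be summed, and Section \ref{S3} determines their signs. For higher degrees we prove a necessary condition (Theorem \ref{T-free}) and an existence result (Theorem \ref{T-large}), but not a classification. We do not study the largest possible interval of means.

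\subsection{Notation}
As in \cite{GR}, for $0\le n\le\infty$ we write
$$
(z;q)_n=\prod_{k=0}^{n-1}(1-zq^k),\qquad (z_1,\dots,z_l;q)_n=\prod_{i=1}^l(z_i;q)_n ,
$$
and $[n]=(1-q^n)/(1-q)$. We take $q^0=1$ also when $q=0$. For a polynomial $P$ with $P(0)=1$ we put
$$
\Pi_P(z)=\prod_{k=0}^\infty P(q^kz).
$$

Two summation theorems will be needed for $0<|q|<1$ and generic values of the parameters. The $q$-Saalsch\"utz sum \cite[\S1.7]{GR} states that if $DE=q^{-k}BC$, then
\begin{equation}\label{Saal}
\sum_{n=0}^k\frac{(q^{-k},B,C;q)_n}{(q,qD,E;q)_n}\,q^n=\frac{(E/B,E/C;q)_k}{(E,q^{-k}/D;q)_k}.
\end{equation}
We use Sears' nonterminating version in the form given by Al-Salam and Verma \cite{AV}, see also \cite[\S2.10]{GR}. If $s=m_1m_2$ and
$$
g(z)=\frac{(qz/m_1,\,qz/m_2,\,\al_1\al_2\al_3sz;q)_\infty}{(\al_1z,\al_2z,\al_3z;q)_\infty},
$$
then
\begin{multline}\label{Sears}
\sum_{n=0}^\infty q^n\bigl(m_1g(q^nm_1)-m_2g(q^nm_2)\bigr)\\
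=(m_1-m_2)\,\frac{(q,qm_1/m_2,qm_2/m_1,\al_1\al_2s,\al_1\al_3s,\al_2\al_3s;q)_\infty}{\prod_{i=1}^3(\al_im_1,\al_im_2;q)_\infty}.
\end{multline}

The Cauchy--Stieltjes transform of $\nu$ is $G_\nu(y)=\int(y-x)^{-1}\nu(dx)$. Recall that an analytic function $G$ on the upper half-plane is the transform of a compactly supported probability measure if $\im G\le0$ and $G$ has a convergent expansion $1/y+O(y^{-2})$ at infinity with real coefficients.

\section{The Transform of the Generating Measure}\label{S2}
\subsection{A Series for the Transform}
Let $V$ be a real polynomial with $V(0)=1$ and $V'(0)=a$, and let $\delta>0$. Put
$$
\zeta(m)=\frac{V(m)}m+\delta m-a,\qquad P_x(m)=m(\zeta(m)-x),\qquad W(m,x)=\frac{\Pi_V(m)}{\Pi_{P_x}(m)} .
$$
Here $P_x$ is a polynomial with $P_x(0)=1$, and
\begin{equation}\label{step}
P_x(m)W(m,x)=V(m)W(qm,x).
\end{equation}
We call the pair $(V,\delta)$ \emph{admissible} if there is a compactly supported probability measure $\nu$ such that
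\begin{equation}\label{adm}
\int W(m,x)\,\nu(dx)=1\quad\text{for all small } m.
\end{equation}
For $\delta=\la(1-q)$ and $x=\delta u-a$, the function $W$ is the product \eqref{w} formed with $V/\la$. Thus $V/\la\in\Vq$ if and only if $(V,\la(1-q))$ is admissible. For real $\theta\ne0$, admissibility is unchanged by the substitution
\begin{equation}\label{scale}
(V(m),\delta)\longmapsto(V(\theta m),\theta^2\delta),
\end{equation}
which replaces $\nu$ by its image under $x\mapsto\theta x$.

Define
\begin{equation}\label{Phi}
f_y(z)=\frac{\Pi_{P_y}(qz)}{\Pi_V(z)},\qquad
\Phi(m)=\sum_{n=0}^\infty q^nm\,f_{\zeta(m)}(q^nm).
\end{equation}
The expression $P_{\zeta(m)}(zm)$ is a polynomial in $z$ and $m$, equal to $1$ at $z=0$ and to $1-z$ at $m=0$. Hence $\Pi_V\Phi$ is entire, and $f_{\zeta(m)}(q^nm)\to(q^{n+1};q)_\infty$ as $m\to0$, uniformly in $n$. Euler's identity $\sum z^n/(q;q)_n=1/(z;q)_\infty$ gives
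\begin{equation}\label{Euler}
\sum_{n=0}^\infty q^{n(l+1)}(q^{n+1};q)_\infty=(q;q)_l,\qquad l=0,1,\dots
\end{equation}
In particular, $\Phi(m)=m+O(m^2)$. We write $\psi$ for the branch of $\zeta^{-1}$ with $\psi(y)\sim1/y$ at infinity.

For $q=0$ we have $\Phi(m)=m/V(m)$, and the next result reduces to \cite[(4.4)]{BI}.

\begin{prop}\label{P-G}
A finite compactly supported measure $\nu$ satisfies \eqref{adm} if and only if $G_\nu=\Phi\circ\psi$ near infinity. In particular, there is at most one such measure.
\end{prop}

\begin{proof}
For small $z$ and large $y$ let
$$
N(z)=\int W(z,x)\,\nu(dx),\qquad F(z)=\int\frac{W(z,x)}{y-x}\,\nu(dx).
$$
Since $P_x(z)=P_y(z)+(y-x)z$, equation \eqref{step} gives $V(z)F(qz)=P_y(z)F(z)+zN(z)$. Multiplying by $f_y(z)$ and writing $R=\Pi_{P_y}/\Pi_V$, we get
$$
R(qz)F(qz)-R(z)F(z)=zN(z)f_y(z).
$$
Take $y=\zeta(m)$ with $m\neq0$ small, and sum over $z=q^nm$. As $R(m)=0$, $R(0)=1$ and $F(0)=G_\nu(y)$, we obtain
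$$
G_\nu(\zeta(m))=\sum_{n=0}^\infty q^nm\,N(q^nm)f_{\zeta(m)}(q^nm).
$$
If $N\equiv1$, this is $\Phi(m)$. Otherwise $N(m)-1\sim\gamma m^l$ for some $\gamma\ne0$ and $l\ge0$, and then $G_\nu(\zeta(m))-\Phi(m)\sim\gamma(q;q)_l\,m^{l+1}$ by \eqref{Euler}.
\end{proof}

\subsection{Comparison with Free Exponential Families}

\begin{thm}\label{T-free}
Let $-1<q<1$. If $V\in\Vq$ has degree $d\ge3$, then its generating measure has infinite support, and $V(m)-qm^2$ belongs to $\mathcal V_0$.
\end{thm}

\begin{proof}
The statement is invariant under dilations, so let $V(0)=1$. Let $\nu$ satisfy \eqref{adm} with $\delta=1-q$.

Suppose that $\nu$ has finite support. Integrating \eqref{step} gives
$$
\int(x+a)W(m,x)\,\nu(dx)=\delta m ,
$$
which is now an identity between meromorphic functions on $\mathbb C$. Since $d\ge3$, we have $V(m)/P_x(m)=1+O(1/m)$ as $m\to\infty$. For $q=0$ the left-hand side is therefore bounded at infinity. For $q\ne0$ it is bounded along the sequence $q^{-n}m$ with $m$ generic, because $\prod_{j\ge1}V(q^{-j}m)/P_x(q^{-j}m)$ converges. In both cases we have a contradiction.

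Next we show that $\psi$ extends analytically to the upper half-plane. If it does not, then continuation along some loop in that half-plane, based at a large $y_0$, turns $\psi$ into a different branch $\psi_2$ of $\zeta^{-1}$. By Proposition \ref{P-G}, $G_\nu=\Phi\circ\psi_2$ near $y_0$. The $d-1$ branches other than $\psi$ are permuted cyclically when $y$ goes around infinity, whereas $G_\nu$ is single-valued there. So $\Phi$ takes the same value on all branches, and $\Phi\circ\zeta^{-1}$ is a single-valued meromorphic function on $\mathbb C$ which equals $G_\nu$ near infinity. Thus $G_\nu$ is rational and $\nu$ has finite support, which we have excluded.

Since $\zeta(\psi(y))=y$, the function $\psi$ takes no real value on the upper half-plane, so $\im\psi<0$ there. Hence $1/(y-\psi(y-a))$ is the transform of a compactly supported probability measure $\mu_0$. With $V_0(m)=V(m)-qm^2$ we have $\zeta(m)+a=m+V_0(m)/m$, and so
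$$
G_{\mu_0}\bigl(m+V_0(m)/m\bigr)=m/V_0(m)
$$
for small $m\ne 0$. This says that \eqref{w}, formed with $q=0$ and $V_0$, has $\mu_0$-integral $1$.
\end{proof}

\section{Cubic Variance Functions with $|q|<1$}\label{S3}
\subsection{The Classification}
In this section
$$
V(m)=1+am+bm^2+cm^3,\qquad a,b,c\in\mathbb R,\quad c\ne0 .
$$
We denote the zeros of $V$, in any order, by $r_1,r_2,r_3$, and we put
\begin{gather*}
\delta=1-q,\qquad \beta=b+\delta,\qquad U(s)=1-bs+acs^2-c^2s^3,\\
\Delta_{k,j}=\beta+c\,(q^{-k}r_1+q^jr_2+q^{k-j}r_3).
\end{gather*}
If $\beta^3\ge27c^2$, then all zeros of $2cm^3+\beta m^2-1$ are real. One of them, $\rho'$, has the sign of $c$. The other two, which may coincide, have the opposite sign, and we let $\rho$ be the one of these two that is nearer to $0$.

\begin{thm}\label{T-main}
For $0\le q<1$, the cubic $V$ is the variance function of a $q$-exponential family if and only if
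\begin{equation}\label{C1}
(b+1-q)^3\ge27c^2\qquad\text{and}\qquad U(q\rho^2)\ge0 .
\end{equation}
For $-1<q<0$, it is such a variance function if and only if \eqref{C1} holds, $U(q^2\rho^2)\ge0$, and
\begin{equation}\label{C2}
\Delta_{k,1}\ge0
\end{equation}
for $k=2,3$ and every ordering of the zeros in which $r_1$ is real and $0<q^{-k}r_1/\rho<1$.
\end{thm}

The numbers in \eqref{C2} are real. For $k=2$ this is clear. For $k=3$ the zero $r_1$ has the sign of $c$, so $r_2r_3<0$ and all three zeros are real.

To describe the measure, let
$$
Z(m)=m+\frac{V(m)}{(1-q)m}.
$$

\begin{thm}\label{T-measure}
Under the conditions of Theorem \ref{T-main} the generating measure $\mu$ is unique, and it is the sum of the following parts.
\begin{enumerate}
\item An absolutely continuous part on the interval with endpoints $Z(\rho)$ and $Z(\rho')$, with density
\begin{equation}\label{density}
\frac{(1-q)^2(q;q)_\infty}{\pi}\,|\xi|^2\,\im\xi\;
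\left|\frac{(q\xi/\bar\xi;q)_\infty}{\Pi_V(\xi)}\right|^2\Pi_U(q|\xi|^2)
\end{equation}
at $u$, where $\xi$ is the unique solution of $Z(\xi)=u$ with $\im\xi>0$.
\item A mass $p(m)\ge0$ at $Z(m)$ for each of the finitely many zeros $m=q^{-k}r_1$ of $\Pi_V$ strictly between $\rho'$ and $\rho$. Let $B=m/r_2$ and $C=m/r_3$, and let $m,m/D,m/E$ be the solutions of $Z(\cdot)=Z(m)$. Then
\begin{equation}\label{mass}
p(m)=\frac{(D,E;q)_\infty}{(B,C;q)_\infty}\times
\begin{cases}
1,&k=0,\\[1ex]
\displaystyle\frac{\delta\,q^{k(k+1)}m^{2k}}{(q,qD,qE;q)_k}\prod_{j=1}^{k-1}\Delta_{k,j},&k\ge1.
\end{cases}
\end{equation}
\item A mass at $Z(\rho)$ in two boundary cases, both with $q<0$. It equals $(1+c\rho^3)|q|/(1-q)$ if $V(\rho)=V(q\rho)=0$, and $(1+c\rho^3)|q|^3\rho^2/(1-q)^2$ if $q\rho$ is a double zero of $V$.
\end{enumerate}
\end{thm}

\begin{rem}
If we put $c=0$, then $\rho^2=1/\beta$ and $U(q\rho^2)=(1-q)(1+b)/\beta$. The strict form of \eqref{C1} then becomes the hypothesis $b>-1+\max\{q,0\}$ of \cite[Theorem 3.2]{BI}, and \eqref{density} becomes the Al-Salam--Chihara weight. For $q=0$ the second inequality in \eqref{C1} is automatic, and what remains is \eqref{BFM}.
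\end{rem}

The two theorems are proved together in the rest of this section. We write $\al_i=1/r_i$, so that
$$
V(m)=\prod_i(1-\al_im),\qquad U(s)=\prod_{i<j}(1-\al_i\al_js),\qquad \zeta(m)=\frac1m+\beta m+cm^2 .
$$

\subsection{Two Product Formulas}
In the next lemma $\delta=\beta-b$ is arbitrary.

\begin{lem}\label{L-sum}
{\rm(i)} If $m_1\ne m_2$ are not zeros of $\Pi_V$ and $\zeta(m_1)=\zeta(m_2)$, then, with $s=m_1m_2$,
\begin{equation}\label{jump}
\frac{\Phi(m_1)-\Phi(m_2)}{m_1-m_2}
=\delta s\,\frac{(q,qm_1/m_2,qm_2/m_1;q)_\infty\,\Pi_U(qs)}{\Pi_V(m_1)\,\Pi_V(m_2)} .
\end{equation}
This holds also for $c=0$.

{\rm(ii)} If $m=q^{-k}r_1$ is a simple zero of $\Pi_V$, and the solutions $m,m/D,m/E$ of $\zeta(\cdot)=\zeta(m)$ satisfy $|D|,|E|<1$, then $\zeta'(m)\Res_m\Phi$ is the number $p(m)$ in \eqref{mass}.
\end{lem}

\begin{proof}
(i) The hypothesis means that $\beta=1/s-c(m_1+m_2)$. By continuity it is enough to consider generic $q,a,b,c,m_1,m_2$. Let $y=\zeta(m_1)$. The third zero of $P_y$ is $m_3=-1/(cs)$. The function $(P_y(z)-V(z))/z$ is linear with slope $\delta$, and it equals $-V(m_3)/m_3$ at $m_3$. So $R=\Pi_{P_y}/\Pi_V$ satisfies
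$$
R(qz)-R(z)=(V(z)-P_y(z))f_y(z)=\frac{V(m_3)}{m_3}\,zf_y(z)+\delta m_3\,zg(z),
$$
where $g(z)=(1-z/m_3)f_y(z)$. Summing over $z=q^nm_i$, we get
\begin{equation}\label{contig}
\frac{V(m_3)}{m_3}\,\Phi(m_i)=1-\delta m_3\sum_{n=0}^\infty q^nm_i\,g(q^nm_i),\qquad i=1,2 .
\end{equation}
Since $1/m_3=\al_1\al_2\al_3s$, this $g$ is the function in \eqref{Sears}. Subtract the two equations \eqref{contig} and apply \eqref{Sears}. Then \eqref{jump} follows from $\Pi_U(s)=U(s)\Pi_U(qs)$ and $V(m_3)=cm_3^3U(s)$.

(ii) We have $DE=-cm^3=q^{-k}BC$, and
$$
\zeta'(m)=-\frac{(1-D)(1-E)}{m^2},\qquad \Pi_V'(m)=-\frac{(q^{-k};q)_k\,(q,B,C;q)_\infty}{m}.
$$
So \eqref{Phi} gives
$$
\zeta'(m)\Res_m\Phi=\frac{(D,E;q)_\infty}{(B,C;q)_\infty}\,\frac{S}{(q^{-k};q)_k},\qquad
S=\sum_{n=0}^k\frac{(q^{-k},B,C;q)_n}{(q,qD,qE;q)_n}\,q^n .
$$
This settles $k=0$. For $k\ge1$ it remains to prove a rational identity in $B,C,E$, and we may take these generic. Multiply \eqref{contig} for $i=1$ by $\Pi_V(m_1)$, and let $m_1\to m$ and $m_3\to m/E$. By \eqref{Saal},
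$$
\frac{V(m_3)}{m_3^2}\,S=-\delta(1-E)\,\frac{(E/B,E/C;q)_k}{(E,q^{-k}/D;q)_k}.
$$
Here $V(m_3)/m_3^2=-D(1-q^kE)(1-E/B)(1-E/C)/m^2$. Using the identity $(q^{-k}/z;q)_k=(-z)^{-k}q^{-k(k+1)/2}(qz;q)_k$ with $z=D$ and $z=1$, we find
$$
\frac S{(q^{-k};q)_k}=\frac{\delta m^2q^{k(k+1)}}{(q,qD,qE;q)_k}\prod_{j=1}^{k-1}D\Bigl(1-\frac{q^jE}B\Bigr)\Bigl(1-\frac{q^{k-j}E}C\Bigr).
$$
The $j$-th factor is $D+E-q^{-j}B-q^{j-k}C$. This equals $m^2\Delta_{k,j}$, because $\beta m^2=D+E+DE$.
\end{proof}

\subsection{Normalization and the Inverse of $\zeta$}\label{S-norm}
We begin with two necessary conditions. If $V\in\Vq$, then $\beta^3\ge27c^2$ by Theorem \ref{T-free} and \eqref{BFM}. Also, if we write $w(m,u)=\sum Q_n(u)m^n/([1]\cdots[n])$, then \eqref{def} gives
$$
uQ_n=Q_{n+1}+a[n]Q_n+[n](1+b[n-1])Q_{n-1}+c[n][n-1][n-2]Q_{n-2}.
$$
Since $\int Q_n\,d\mu=0$ for $n\ge1$, we get $\int uQ_1\,d\mu=1$ and $\int uQ_n\,d\mu=0$ for $n\ge2$. Hence $\int Q_2^2\,d\mu=\int u^2Q_2\,d\mu=(1+q)(1+b)$. The support of $\mu$ is infinite, so $b>-1$, or equivalently
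\begin{equation}\label{fourth}
qb<\beta .
\end{equation}

From now on we assume that $\beta^3\ge27c^2$, and we apply \eqref{scale} with $\theta=\rho$. The relation $\delta=1-q$ is lost, and we retain only $\delta=\beta-b>0$. Condition \eqref{fourth}, the conditions on $U$ and $\Delta_{k,1}$ in Theorem \ref{T-main}, and the numbers \eqref{mass} are invariant. After this substitution
$$
\rho=1,\qquad c=-\tau,\qquad \beta=1+2\tau,\qquad \al_1\al_2\al_3=\tau ,
$$
with $0<\tau\le1$, as one sees from $2cm^3+\beta m^2-1=(m-1)(1+m-2\tau m^2)$. Define $\kappa\in(1,2]$ and $\sigma$ by
$$
\kappa^2-\kappa=2\tau,\qquad \sigma=\tau/\kappa^2 .
$$
Then $\rho'=-1/\kappa$ and $0<\sigma<\tau\le\kappa-1$.

In the variable $t=1/m$ we have
$$
X(t):=\zeta(1/t)=t+\frac\beta t-\frac\tau{t^2},\qquad X'(t)=\frac{(t+\kappa)(t-\kappa+1)(t-1)}{t^3}.
$$
The solutions $t_1,t_2,t_3$ of $X(t)=y$ satisfy $t_1t_2t_3=\tau$ and $\sum_{i<j}t_it_j=\beta$. Put
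$$
x_-=X(-\kappa)=X(\sigma),\qquad x_+=X(1)=X(\tau),\qquad I=[x_-,x_+].
$$
The sign of $X'$ gives the following description.
\begin{itemize}
\item[(a)] For $t\le-\kappa$, the other two solutions of $X=X(t)$ are $t_2\in[-\kappa,0)$ and a number $h(t)\in(0,\sigma]$. As $|t|$ increases, $|t_2|$ decreases, so $|t|h(t)=\tau/|t_2|$ strictly increases.
\item[(b)] For $t>1$, the other two solutions either lie in $(\tau,1)$ or are complex conjugates of modulus $\sqrt{\tau/t}<1$.
\item[(c)] For $x_-<x<x_+$, the equation $X=x$ has one real solution $v$, which runs over $(\sigma,\tau)$, and two nonreal solutions $1/\xi$ and $1/\bar\xi$. Here $\im\xi>0$ and $|\xi|^2=v/\tau<1$.
\end{itemize}

All critical values of $X$ are real, and $X'>0$ on $(-\infty,-\kappa)$ and on $(1,\infty)$. Hence $\psi$ extends analytically to the complement of $I$ in the Riemann sphere, and it is continuous up to $I$ from either side. It maps the upper half-plane into the lower one, and $\psi(x_-)=-1/\kappa$, $\psi(x_+)=1$. The three solutions in (c) are distinct, and $1/\psi(x\pm i0)\to-\kappa$ as $x\to x_-$. So by continuity $\psi(x+i0)=\bar\xi$ and $\psi(x-i0)=\xi$ throughout $(x_-,x_+)$.

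Let $\Omega$ be the range of $\psi$. The real points of $\overline\Omega$ form the interval $[-1/\kappa,1]$. By the maximum principle and the preceding paragraph, the nonreal points of $\overline\Omega$ satisfy
\begin{equation}\label{Omega}
|m|<1,\qquad \im\zeta(m)/\im m\le0 .
\end{equation}

Put $G=\Phi\circ\psi$ and
$$
H(v)=\Pi_U(qv/\tau)=\prod_{i=1}^3\prod_{j=1}^\infty\Bigl(1-\frac{q^jv}{\al_i}\Bigr).
$$
By \eqref{jump}, in the notation of (c) and provided that $\Pi_V(\xi)\ne0$,
\begin{equation}\label{bv}
-\frac1\pi\im G(x+i0)=\frac{\delta\,(q;q)_\infty}{\pi}\,|\xi|^2\,\im\xi\,\left|\frac{(q\xi/\bar\xi;q)_\infty}{\Pi_V(\xi)}\right|^2H(v).
\end{equation}
Now let $m=q^{-k}r_1\in(-1/\kappa,1)$ be a simple zero of $\Pi_V$. By (a) and (b), the numbers $D,E$ are real or conjugate and have modulus less than $1$. So $G$ has residue $p(m)$ at $\zeta(m)$, and
\begin{equation}\label{sign}
p(m)\ \text{ has the sign of }\ (B,C;q)_\infty\prod_{j=1}^{k-1}\Delta_{k,j}.
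\end{equation}

\subsection{Inequalities for the Zeros}
For a triple $\mathbf v=(v_1,v_2,v_3)$ with $v_1v_2v_3=\tau$ put
$$
\Delta(\mathbf v)=\beta-v_1v_2-v_1v_3-v_2v_3 .
$$
Then
$$
\Delta(\al_1,\al_2,\al_3)=\delta>0,\qquad \Delta_{k,j}=\Delta(q^k\al_1,\,q^{-j}\al_2,\,q^{j-k}\al_3).
$$

\begin{lem}\label{L-ineq}
Let $v_1v_2v_3=\tau$.
\begin{itemize}
\item[\rm(i)] If all $v_i>0$ and $\Delta(\mathbf v)\ge0$, then all $v_i\ge\tau$. If moreover $\Delta(\mathbf v)>0$, then all $v_i>\tau$.
\item[\rm(ii)] If all $v_i>0$, $\Delta(\mathbf v)\ge0$, $\eta_2,\eta_3\in(0,1]$ and $\eta_2\eta_3v_1>1$, then
$$\Delta(\eta_2\eta_3v_1,\,v_2/\eta_2,\,v_3/\eta_3)\ge\Delta(\mathbf v).$$
\item[\rm(iii)] If $v_1>1$ and $v_2,v_3<0$, then $\Delta(\mathbf v)>0$.
\item[\rm(iv)] If $v_1\le-\kappa$ and $v_2<0<v_3$, then $\Delta(\mathbf v)$ has the sign of $v_3-h(v_1)$.
\item[\rm(v)] If $0<\al_3\le\sigma$, then $\al_1<-\kappa<\al_2<0$ for a suitable ordering. Each of the intervals $(-\infty,-\kappa]$, $(0,\tau]$, $[1,\infty)$ contains $\al_i$ for at most one index $i$.
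\end{itemize}
\end{lem}

\begin{proof}
(i) We have $\beta-\Delta(\mathbf v)\ge\tau/v_i+2\sqrt{\tau v_i}$. The right-hand side is strictly decreasing for $0<v_i\le\tau$, and it equals $\beta$ at $v_i=\tau$.

(ii) By (i), $v_1v_2\le1$ and $v_1v_3\le1$, so $v_2,v_3<1$. Hence $v_1v_2$ and $v_1v_3$ exceed $\tau$, while $v_2v_3/(\eta_2\eta_3)<\tau$. The difference of the two sides is
$$
(1-\eta_3)v_1v_2+(1-\eta_2)v_1v_3-(1-\eta_2\eta_3)\frac{v_2v_3}{\eta_2\eta_3}\ge\tau(1-\eta_2)(1-\eta_3)\ge0 .
$$

(iii) Here $\Delta(\mathbf v)>\beta-\tau/v_1>0$.

(iv) Comparing $\mathbf v$ with the three solutions of $X=X(v_1)$, we get $\Delta(\mathbf v)=|v_1|\bigl(\phi(v_3)-\phi(h(v_1))\bigr)$, where $\phi(z)=z+\tau/(v_1z)$ is increasing for $z>0$.

(v) If $0<\al_3\le\sigma$, the other solutions of $X=X(\al_3)$ satisfy $t_1\le-\kappa\le t_2<0$. We have $t_1t_2=\al_1\al_2$ and $\al_3(t_1+t_2-\al_1-\al_2)=\delta>0$. Therefore
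$$
(\kappa+\al_1)(\kappa+\al_2)<(\kappa+t_1)(\kappa+t_2)\le0 ,
$$
which proves the first assertion. If two of the $\al_i$ were in $(-\infty,-\kappa]$, the third would be in $(0,\sigma]$, contrary to that assertion. If two were in $(0,\tau]$, or two in $[1,\infty)$, then all three would be positive and one of them would be at most $\tau$, contrary to (i).
\end{proof}

Both directions of the proof pass through the condition
\begin{equation}\label{H}
H\ \text{ has no zero in }(0,\tau).
\end{equation}
The zeros of $H$ are the numbers $q^{-j}\al_i$ with $j\ge1$. There are none if $q=0$.

\begin{lem}\label{L-poles}
Assume \eqref{H}. Then all zeros of $\Pi_V$ in $\overline\Omega$ are real, and $(B,C;q)_\infty>0$ at every zero in $(-1/\kappa,1)$. The zeros in $\overline\Omega$ are simple, except for a double zero at $m=1$ when $q<0$ and, up to order,
\begin{equation}\label{corner}
(\al_1,\al_2,\al_3)=(1,1/q,q\tau)\quad\text{or}\quad(1/q,1/q,q^2\tau).
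\end{equation}
\end{lem}

\begin{proof}
Let $m=q^{-k}r_1$ be nonreal, with $\al_2=\bar\al_1$. If $k=0$, then $\zeta(m)=\delta m-a$. If $k\ge1$, then $\tau|m|^2=q^{-2k}\al_3$ is a zero of $H$, so $|m|\ge1$. In both cases $m\notin\overline\Omega$ by \eqref{Omega}.

Now let $t=1/m=q^k\al_1$ be real and outside $(-\kappa,1)$. If $\al_2,\al_3$ are nonreal, then $(B,C;q)_\infty=|(B;q)_\infty|^2>0$ and the zero is simple. If they are real, the same conclusions hold unless some factor of $(B,C;q)_\infty$ is not positive, say $q^l\al_2/t\ge1$ with $l\ge0$. In that case $k+l\ge1$ by Lemma \ref{L-ineq}(v), and
$$
q^{-k-l}\al_3=\frac{\tau}{t\,q^l\al_2}\in(0,\tau/t^2]
$$
is a zero of $H$. So \eqref{H} forces $t=q^l\al_2=1$, that is, $(\al_1,\al_2,\al_3)=(q^{-k},q^{-l},q^{k+l}\tau)$. By Lemma \ref{L-ineq}(v), $\al_1$ and $\al_2$ are not both positive. Hence $q<0$ and one of $k,l$ is odd. Finally $k+l\le2$, since otherwise $q^2\tau$ would be a zero of $H$. This leaves \eqref{corner}, where $|\al_3|<1$ and the zero is exactly double.
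\end{proof}

\subsection{Necessity of the Conditions}
Suppose that $V\in\Vq$. We have seen that $\beta^3\ge27c^2$ and that \eqref{fourth} holds. By Proposition \ref{P-G}, $G=G_\nu$ off the real axis. So \eqref{bv} shows that $H\ge0$ on $(\sigma,\tau)$. Also $p(m)=\nu(\{\zeta(m)\})\ge0$ at every simple zero $m\in(-1/\kappa,1)$ of $\Pi_V$.

We first note that for $q<0$ the following situation cannot occur, in any ordering:
\begin{equation}\label{bad}
\begin{gathered}
k\in\{2,3\},\qquad \mathbf v=(q^k\al_1,\,q^{-1}\al_2,\,q^{1-k}\al_3)\ \text{has positive entries},\\
v_1>\max\{1,|\al_2|,|\al_3|\},\qquad \min\{v_2,v_3\}<\tau .
\end{gathered}
\end{equation}
Indeed, at $m=1/v_1$ we would have $|B|,|C|<1$, so this zero would be simple and $(B,C;q)_\infty>0$. By Lemma \ref{L-ineq}(i), $\Delta_{k,1}=\Delta(\mathbf v)<0$. If $k=3$, then $\Delta_{3,2}=\Delta(v_1,v_2/q,qv_3)>0$ by Lemma \ref{L-ineq}(iii). Then \eqref{sign} would give $p(m)<0$.

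We now prove \eqref{H}. Suppose that it fails, so that $q\ne0$. Since $H(0)=1$ and $H>0$ just to the left of $\tau$, the function $H$ has at least two zeros in $(0,\tau)$, counted with multiplicity.

Assume that two different indices contribute zeros in $(0,\tau)$, say $2$ and $3$. Then $\al_2,\al_3$ are real and of modulus less than $\tau$. By Lemma \ref{L-ineq}(v) one of them is negative, say $\al_2$, and hence $q<0$. Take $k=2$ if $\al_3<0$ and $k=3$ if $\al_3>0$. The entries $v_2,v_3$ in \eqref{bad} are the smallest positive zeros contributed by these two indices. So $v_2,v_3<\tau$ and $v_1>1/\tau\ge1$, and we are in the situation \eqref{bad}.

Thus all zeros in $(0,\tau)$ come from one index, and they are simple. As $H$ does not change sign in $(\sigma,\tau)$, they all lie in $(0,\sigma]$. There are three cases.

\smallskip
\emph{Case 1: $q>0$.} Call the index $3$. Then $0<\al_3\le q^2\sigma$, and $\al_1<-\kappa<\al_2<0$ by Lemma \ref{L-ineq}(v). Put $h_k=h(\min\{q^k\al_1,-\kappa\})$. Lemma \ref{L-ineq}(iv) gives $h_0<\al_3$. Property (a) gives $h_{k+1}<h_k/q$, and $h_k=\sigma$ for large $k$. Let $k$ be the first index with $h_k>\al_3/q$. Then $k\ge2$ and
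$$
\al_3/q<h_k<\al_3/q^2\le\sigma .
$$
In particular $q^k\al_1<-\kappa$, and $|B|,|C|<1$ at $m=q^{-k}r_1$. By Lemma \ref{L-ineq}(iv), $\Delta_{k,j}$ has the sign of $q^{j-k}\al_3-h_k$. This is negative for $j=k-1$ and positive for $1\le j<k-1$. Hence $p(m)<0$, a contradiction.

\smallskip
\emph{Case 2: $q<0$ and the zeros come from a positive $\al_i$.} Call it $\al_3$. Then $\al_3\le q^4\sigma$, and again $\al_1<-\kappa<\al_2<0$. We have
$$
q^3\al_1>q^4|\al_1|=\frac{q^4\tau}{\al_3|\al_2|}\ge\frac{\kappa^2}{|\al_2|}>\kappa ,
$$
so \eqref{bad} occurs with $k=3$.

\smallskip
\emph{Case 3: $q<0$ and the zeros come from a negative $\al_i$.} Call it $\al_2$. Then $0<\al_2/q<\al_2/q^3\le\sigma$, and we may take $\al_1<0<\al_3$. By \eqref{fourth},
$$
\kappa^2-\kappa+1=\beta>qb=\frac{q\tau}{\al_1}+\frac{q\tau}{\al_2}+\frac{q\tau}{\al_3}>\kappa^2-\frac\tau{\al_3}.
$$
Thus $\al_3<\tau/(\kappa-1)=\kappa/2\le1$. It follows that $q^3\al_1=q^3\tau/(\al_2\al_3)\ge\kappa^2/\al_3>1$, and \eqref{bad} occurs with $k=3$.

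\smallskip
This proves \eqref{H}. Consequently $U(q^j)=\prod_i(1-q^j\tau/\al_i)\ge0$ for all $j\ge1$, which gives the conditions on $U$.

Finally, let $q<0$, $k\in\{2,3\}$ and $q^k\al_1>1$. By Lemma \ref{L-poles} and \eqref{sign}, $\prod_{j=1}^{k-1}\Delta_{k,j}\ge0$. For $k=2$ this is \eqref{C2}. For $k=3$ the numbers $\al_2,\al_3$ have opposite signs, so one of the two factors is positive by Lemma \ref{L-ineq}(iii). Both are therefore nonnegative, and \eqref{C2} holds. \qed

\subsection{Sufficiency and the Generating Measure}
Assume the conditions of Theorem \ref{T-main}, and normalize as in Section \ref{S-norm}.

\smallskip
\emph{Step 1: condition \eqref{H} holds.} For $q=0$ there is nothing to prove. If \eqref{H} fails for $q>0$, then some $\al_i$ lies in $(0,q\tau)$, and Lemma \ref{L-ineq}(v) gives $U(q)<0$. If it fails for $q<0$, then some $\al_i$ lies in $(0,q^2\tau)$ or in $(q\tau,0)$. In the first case $U(q^2)<0$ for the same reason. In the second case order the numbers so that $\al_3\in(q\tau,0)$ and $\al_2<0<\al_1$. Then $U(q)\ge0$ forces $\al_2\in[q\tau,0)$. The triple $(q^2\al_1,\al_2/q,\al_3/q)$ is positive, its first entry exceeds $1$, and its last entry is less than $\tau$. By Lemma \ref{L-ineq}(i), $\Delta_{2,1}<0$, contrary to \eqref{C2}.

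\smallskip
\emph{Step 2: the residues are nonnegative.} By Lemma \ref{L-poles} and \eqref{sign}, we must show that $\prod_{j=1}^{k-1}\Delta_{k,j}\ge0$ whenever $k\ge2$ and $t=q^k\al_1$ is real and outside $[-\kappa,1]$.

Suppose first that $\al_2,\al_3$ are real. We show that $\Delta(t,v_2,v_3)\ge0$ for $v_2=q^{-j}\al_2$ and $v_3=q^{-l}\al_3$, where $j,l\ge1$ and $j+l=k$. If $t<-\kappa$, then exactly one of $v_2,v_3$ is positive. Being a zero of $H$, it is at least $\tau>h(t)$, and Lemma \ref{L-ineq}(iv) applies. If $t>1$ and $v_2,v_3<0$, then Lemma \ref{L-ineq}(iii) applies. If $t>1$ and $v_2,v_3>0$, let $(j_0,l_0)$ be
$$
(0,0),\quad(1,1),\quad(1,2),\quad\text{or}\quad(2,1)
$$
according as the signs of $(\al_2,\al_3)$ are $(+,+)$, $(-,-)$, $(-,+)$, or $(+,-)$. The last three cases require $q<0$. In every case $q^{j-j_0}$ and $q^{l-l_0}$ lie in $(0,1]$, and the triple
$$
\mathbf v_0=(q^{j_0+l_0}\al_1,\,q^{-j_0}\al_2,\,q^{-l_0}\al_3)
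$$
is positive, with first entry at least $t>1$. We have $\Delta(\mathbf v_0)=\delta>0$ in the first case, and $\Delta(\mathbf v_0)\ge0$ by \eqref{C2} in the others. Lemma \ref{L-ineq}(ii) now gives $\Delta(t,v_2,v_3)\ge0$.

Suppose next that $\al_3=\bar\al_2$ is nonreal, so that $\al_1>0$. Then $\Delta_{k,k-j}=\overline{\Delta_{k,j}}$, and only the middle factor for $k=2j$ needs attention. In that case $t>1$ and $\Delta_{2j,j}=\chi(q^j\sqrt{\al_1})$, where
$$
\chi(z)=\beta-\tau/z^2-\omega z,\qquad \omega=\sqrt{\al_1}\,(\al_2+\al_3),\qquad|\omega|\le2\sqrt\tau .
$$
The function $\chi$ is concave on each of the half-lines $z>0$ and $z<0$, and $\chi(\pm1)\ge(1-\sqrt\tau)^2\ge0$. If $q^j>0$, then $q^j\sqrt{\al_1}$ lies between $1$ and $\sqrt{\al_1}$, and $\chi(\sqrt{\al_1})=\delta>0$. If $q^j<0$, then it lies between $q\sqrt{\al_1}$ and $-1$, and $\chi(q\sqrt{\al_1})=\Delta_{2,1}\ge0$ by \eqref{C2}. In both cases $\Delta_{2j,j}\ge0$.

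\smallskip
\emph{Step 3: inversion.} By Lemma \ref{L-poles} and Step 2, the function $G$ has finitely many poles off $I$. They are real and simple, with residues $p(m)\ge0$. On $(x_-,x_+)$ it has continuous boundary values, and \eqref{bv} is nonnegative by \eqref{H}. At the endpoints we use
$$
\zeta(m)-x_+=\frac{(1-m)^2(1-\tau m)}m,\qquad \zeta(m)-x_-=\frac{(1+\kappa m)^2(1-\sigma m)}m .
$$
If $\Phi$ has at most a simple pole at $\psi(x_\pm)$, then $G(y)=O(|y-x_\pm|^{-1/2})$ near $x_\pm$.

In the cases \eqref{corner} we have $\Phi(m)=K(1-m)^{-2}+O(|1-m|^{-1})$ near $m=1$. In the first case only the term $n=0$ of \eqref{Phi} contributes to $K$, and $K=|q|/(1-q)$. In the second case the terms $n=0,1$ contribute. Since then $\delta=1+2\tau-q^{-2}-2q\tau$, we get
$$
K=\frac{q^2(1-q\tau)+q(1-q^2\tau)}{(1-q)^2}=\frac{|q|^3\delta}{(1-q)^3}.
$$
In both cases $K>0$. As $|1-\psi(y)|=O(|y-x_+|^{1/3})$, it follows that
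$$
G(y)=\frac{K(1-\tau)}{y-x_+}+O(|y-x_+|^{-2/3}).
$$

Subtract from $G$ its polar parts off $I$, and also $K(1-\tau)/(y-x_+)$ in the cases \eqref{corner}. Apply Cauchy's formula to the remainder on a contour shrinking to $I$. By the estimates above, the small circles around $x_\pm$ contribute nothing in the limit. We obtain $G=G_\nu$, where $\nu$ is the positive compactly supported measure with density \eqref{bv} on $I$, masses $p(m)$ at the points $\zeta(m)$, and mass $K(1-\tau)$ at $x_+$ in the cases \eqref{corner}. By Proposition \ref{P-G}, $\nu$ is the unique solution of \eqref{adm}, and taking $m=0$ shows that it is a probability measure. This completes the proof of Theorem \ref{T-main}.

Theorem \ref{T-measure} follows on undoing \eqref{scale} and substituting $x=(1-q)u-a$. In terms of the original parameters, the normalized $\tau$ and $\delta$ are $-c\rho^3$ and $(1-q)\rho^2$. \qed

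\section{Examples and Higher Degrees}
\subsection{Cubic Examples}

\begin{cor}
Let $-1<q<1$, $b\in\mathbb R$ and $c\ne0$. There is a real $a$ with $1+am+bm^2+cm^3\in\Vq$ if and only if $(b+1-q)^3\ge27c^2$ and $b>-1$. In that case every $a$ with $ac$ sufficiently large and positive has this property. If $q\ne0$, the possible values of $ac$ are bounded below.
\end{cor}

\begin{proof}
Necessity was shown in Section \ref{S-norm}. Since $\rho$ does not depend on $a$, for $q\ne0$ the conditions on $U$ are lower bounds for $ac$. As $ac\to+\infty$, one zero $r_1$ tends to $0$ and the other two become nonreal, with $c(r_2+r_3)\to-b$. So \eqref{C2} is eventually void for $k=3$, while $\Delta_{2,1}\to\beta-qb=(1-q)(1+b)>0$.
\end{proof}

\begin{example}
Let $q=1/2$ and $V(m)=1+am+\frac52m^2+m^3$. Then $\beta=3$, $\rho=-1$ and $U(1/2)=(2a-3)/8$. So $V\in\mathcal V_{1/2}$ if and only if $a\ge3/2$. On the other hand, $V(m)-m^2/2$ is in $\mathcal V_0$ for every $a$. Thus the converse of Theorem \ref{T-free} is false.
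\end{example}

\begin{example}
Let $V$ be a cubic with $V(0)>0$ whose zeros are real and of one sign. Then $V/\la\in\Vq$ for all $\la>0$ and all $-1<q<1$. To see this, dilate so that $\la=V(0)=1$. The inequality of the means gives $\beta^3>b^3\ge27c^2$. After normalization all $\al_i$ are positive, so they exceed $\tau$ by Lemma \ref{L-ineq}(i), and the conditions on $U$ hold. Condition \eqref{C2} is void for $k=3$, and it follows from Lemma \ref{L-ineq}(iii) for $k=2$.

This gives $q$-analogues of the inverse Gaussian, Abel, Tak\'acs and Kendall--Ressel families of \cite{LM}, with the origin moved into the domain of means. For instance, the inverse Gaussian case is $V(m)=(1+m)^3$.
\end{example}

\subsection{Polynomials of Arbitrary Degree}
The last result shows that $\Vq$ contains polynomials of every degree. The idea of perturbing the semicircle law is due to Bercovici and Voiculescu \cite{BV}. Its use for free variance functions is noted in \cite[Section 2.2]{BFM}.

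\begin{thm}\label{T-large}
Let $-1<q<1$, and let $V$ be a real polynomial with $V(0)>0$. Then $V/\la\in\Vq$ for all sufficiently large $\la$.
\end{thm}

\begin{proof}
We may assume that $V(0)=1$. By \eqref{scale} it suffices to show that $(V(\eps m),1)$ is admissible for small $\eps$. Let $\zeta_\eps$ and $\Phi_\eps$ be the functions attached to this pair. For small $\eps$ the function $\Phi_\eps$ is analytic on $|m|\le3$, and it converges there uniformly to $\Phi_0$. Hence $\im\Phi_\eps(m)/\im m$, extended continuously to the real axis, converges uniformly on $|m|\le2$. By \eqref{jump} with $a=b=c=0$, its limit on $|m|=1$ is $(q;q)_\infty|(qm^2;q)_\infty|^2>0$. So there is $\eta\in(0,1)$ such that this ratio is positive on the annulus $1-\eta\le|m|\le1+\eta$ for all small $\eps$.

Let $\Omega_\eps=\{m:|m|<2,\ \im m<0<\im\zeta_\eps(m)\}$. For nonreal $m$ with $|m|\le2$ we have, uniformly,
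$$
\im\zeta_\eps(m)/\im m=1-|m|^{-2}+O(\eps^2).
$$
So for small $\eps$ the nonreal boundary points of $\Omega_\eps$ lie in the annulus, and $\zeta_\eps$ is a proper map of $\Omega_\eps$ to the upper half-plane. A large $y$ has exactly one preimage, so this map is bijective, and its inverse continues $\psi$. The maximum principle gives $\im\Phi_\eps\le0$ on $\Omega_\eps$. Therefore $\Phi_\eps\circ\psi$ is the transform of a compactly supported probability measure, and Proposition \ref{P-G} applies.
\end{proof}

\end{document}
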